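# The Optimal Constant for Purely Private Covariance Release in Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of the covariance matrix of $n$ points in the unit ball of $\mathbb R^d$ under $(\epsilon,0)$-differential privacy. The optimal spectral error is known to have order $d/(n\epsilon)$. We determine its leading constant. When $d^2/\epsilon\ll n\le e^{o(d)}$, the optimal error is $(c_*+o(1))\,d/(n\epsilon)$, where $c_*$ is the value of a variational problem for free entropy and $0.577<c_*<0.766$. For mechanisms that see the data only through the covariance matrix, which include the best previous ones, the optimal constant is exactly $\pi$. Our mechanism therefore beats all of them by a factor greater than four. We also give a purely private modification of the Wishart mechanism that attains any constant above $1$ by solving polynomially many semidefinite programs.

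## 1 Introduction

Many analyses of sensitive data, principal component analysis (PCA) among them, use only the sample covariance matrix $A=\frac1n\sum_i x_ix_i^T$. Once a differentially private approximation $\hat A$ is published, all of them can be run at no further cost in privacy. For PCA the relevant error is $\|\hat A-A\|_2$, which controls eigenvalues, eigenspaces and low rank approximations.

The standard approach is input perturbation, which adds to $A$ a random matrix independent of the data. Under pure differential privacy this achieves the optimal order of error. We show that it loses a constant factor, and we identify the exact optimum.

### 1.1 Related Work

Dwork et al. (2014) analyzed Gaussian noise under $(\epsilon,\delta)$-privacy. Under pure privacy, Chaudhuri et al. (2012), Kapralov and Talwar (2013) and Amin et al. (2019) sampled eigenvectors with the exponential mechanism, and Nikolov (2023) found the optimal order of the Frobenius error. Yun and Dudeja (2025) gave sharp asymptotics for one fixed PCA mechanism.

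Our starting point is the paper of Jiang, Xie and Zhang (2016). It adds Wishart noise $W_d(d+1,\frac{3}{2n\epsilon}I)$ and claims pure privacy with error $O(d\log d/(n\epsilon))$. The privacy claim has a known defect: the output always lies in the data-dependent set $\{Y\succeq A\}$. Thus the event $\{Y\not\succeq vv^T/n\}$ has positive probability on the all-zero dataset, and probability zero once one point is changed to $v\neq0$. With more degrees of freedom, Wishart noise gives approximate privacy (Sheffet 2015).

The best valid bound is $O(d/(n\epsilon))$. It was proved by d'Orsi and Novikov (2025) for the $K$-norm mechanism of Hardt and Talwar (2010) with the nuclear norm. Then d'Orsi, Novikov and McKelvie (2026) proved upper and lower bounds that match up to constants, in all Schatten norms and all regimes. The mechanisms of both papers depend on the data only through $A$.

Our construction uses likelihood envelopes. These appear in Borgs et al. (2018), Asi and Duchi (2020) and, closest to us, Fitzsimons (2026), who also combines them with Maurey's sampling argument. Lipschitz extensions that inspect only subsets of the input are used by Linder et al. (2025). Normalizing an envelope usually costs a factor of two in $\epsilon$, which we must avoid.

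### 1.2 Contribution and Organization

Let $\mathrm{OPT}$ be the infimum of all $r$ such that some $(\epsilon,0)$-private mechanism achieves $\|\hat A-A\|_2\le r$ with probability at least $1/2$ on every dataset. Let $\mathrm{OPT}_{\rm cov}$ be the same infimum over mechanisms whose output law depends only on $A$.

**Theorem 1.** *Suppose $0<\epsilon\le1$, $d\to\infty$, $n\epsilon/d^2\to\infty$ and $\log n=o(d)$. With $c_*$ as in Definition 2,*
$$\mathrm{OPT}=(c_*+o(1))\frac{d}{n\epsilon},\qquad \mathrm{OPT}_{\rm cov}=(\pi+o(1))\frac d{n\epsilon},\qquad \frac{\pi}{2e}\le c_*<0.766 .$$

This follows from Theorems 4–7. The upper bounds do not need $n\epsilon\gg d^2$.

The gain has a simple source. Additive noise must hide a change in every direction, including directions aligned with the noise itself. A dataset contains only $n$ directions, and when $\log n\ll d$ all of them are typical for the noise. An envelope takes care of the remaining rare outputs. Deleting a point then costs almost no privacy, and inserting points costs only the entropy they add to the noise.

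Section 2 gives definitions and standard facts, Section 3 the algorithms, and Section 4 their privacy, utility and optimality. Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\mathbb S_d$ be the space of real symmetric $d\times d$ matrices. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $Y_\pm\succeq0$ for the positive and negative parts of $Y$. A dataset is $X=(x_1,\dots,x_n)$ with $\|x_i\|_2\le1$. Two datasets are *adjacent* if they differ in one point.

**Definition 1.** A mechanism $M$ is $(\epsilon,0)$-differentially private, or $\epsilon$-DP, if $\Pr(M(X)\in S)\le e^\epsilon\Pr(M(X')\in S)$ for all adjacent $X,X'$ and all events $S$.

Throughout, $0<\epsilon\le1$. We take outputs in $\mathbb S_d$, since symmetrizing does not increase the error. For a constant $c>0$ we rescale by
$$h=\frac{\epsilon}{cd},\qquad B_X=h\sum_{x\in X}xx^T .$$
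Error $1$ in $B_X=nhA$ is error $cd/(n\epsilon)$ in $A$. Every $B\succeq0$ equals $B_X$ for some $X$ with at most $\operatorname{tr}B/h+d$ points, placed along the eigenvectors of $B$.

Let $\mu_Y$ be the empirical eigenvalue distribution of $Y$, and let $\mathsf W$ be the 1-Wasserstein distance. Lidskii's inequality gives
$$\mathsf W(\mu_Y,\mu_{Y'})\le d^{-1}\|Y-Y'\|_*\le d^{-1/2}\|Y-Y'\|_F. \tag{1}$$
For a probability measure $\rho$ on $\mathbb R$, write $m(\rho)$ for its mean and set
$$G_\rho(z)=\int\frac{d\rho(x)}{z-x},\qquad \Sigma_\tau(\rho)=\iint\log|x-y+\mathrm i\tau|\,d\rho(x)\,d\rho(y),\qquad\Sigma=\Sigma_0 .$$
Up to an additive constant, $\Sigma$ is Voiculescu's free entropy. The free convolution $\mu\boxplus\nu$ is the law of $a+b$, where $a,b$ are free self-adjoint variables with laws $\mu,\nu$ under a tracial state $\varphi$.

**Definition 2.** For compactly supported $\mu$, let
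$$\kappa(\mu)=\sup_{\nu}\frac{\Sigma(\mu\boxplus\nu)-\Sigma(\mu)}{2\,m(\nu)},$$
where $\nu\ne\delta_0$ ranges over compactly supported probability measures on $[0,\infty)$. Set $\kappa(\mu)=\infty$ if $\Sigma(\mu)=-\infty$. Define
$$c_*=\inf\{\kappa(\mu):\operatorname{supp}\mu\subseteq[-1,1]\}.$$

Let $\sigma_s$ be the semicircle law on $[-2s,2s]$. Let $\Gamma_s\in\mathbb S_d$ be the Gaussian matrix with density $\gamma_s(Y)\propto\exp(-d\|Y\|_F^2/4s^2)$. The letter $U$ denotes a Haar matrix in $SO(d)$. We use the following known results.

**Fact 1** (Meckes 2019; Collins and Śniady 2006).

(a) If $F$ is $L$-Lipschitz in $\|\cdot\|_F$, then $\Pr(F(U)\ge\mathbb EF(U)+t)\le e^{-c_0dt^2/L^2}$ for an absolute constant $c_0>0$.

(b) Take two uniformly bounded families of deterministic symmetric matrices, each with convergent normalized joint moments. After one family is conjugated by $U$, they are asymptotically free in probability.

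(c) We have $\mu_{\Gamma_s}\to\sigma_s$ in probability, and $\Pr(\|\Gamma_s\|_2>3s)\le2e^{-d/4}$.

**Fact 2** (Voiculescu 1993; Biane 1997, 1998). Let $\mu,\nu$ be compactly supported.

(a) There is an analytic $\omega$ on the upper half-plane, with $\operatorname{Im}\omega(z)\ge\operatorname{Im}z$, such that $\varphi(f(b)(z-a-b)^{-1})=\varphi(f(b)(\omega(z)-b)^{-1})$ for every continuous $f$.

(b) We have $\Sigma(\mu\boxplus\nu)\ge\Sigma(\nu)$. Free convolution does not increase the $L^3$ norm of a density, and $\Sigma(\mu\boxplus\sigma_s)=\Sigma(\mu)+\frac{2\pi^2}3\int_0^{s^2}\|\mu\boxplus\sigma_{\sqrt t}\|_{L^3}^3\,dt$ when $\Sigma(\mu)$ is finite.

(c) The function $G=G_{\mu\boxplus\sigma_s}$ satisfies $G(z)=G_\mu(z-s^2G(z))$ and extends continuously to the closed upper half-plane. In particular, $\mu\boxplus\sigma_s$ has a bounded density.

**Fact 3** (Voiculescu 1994; Ben Arous and Guionnet 1997). Lebesgue measure on $\mathbb S_d$ induces the measure $C_d\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda$ on unordered eigenvalues. For compactly supported $\rho$, let $N(\rho,r)=\{Y:\mathsf W(\mu_Y,\rho)<r\}$. Then the upper and lower limits in $d$ of $d^{-2}\log(\operatorname{vol}N(\rho,r)/C_d)$ both decrease to $\Sigma(\rho)/2$ as $r\downarrow0$.

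The usual statement also bounds $\|Y\|_2$. Dropping that bound is harmless, because $\prod_{i<j}|\lambda_i-\lambda_j|\le\tau^{-d/2}e^{d^2\Sigma_\tau(\mu_Y)/2}$, the functional $\Sigma_\tau$ is $\mathsf W$-Lipschitz, and $\lambda$ ranges over a set of volume $e^{O(d)}$.

**Fact 4** (Ben Arous and Guionnet 1997; Borot and Guionnet 2013, Proposition 2.1). Let $v$ be continuous with at least linear growth, and let $Z$ have density proportional to $e^{-d\operatorname{tr}v(Z)}$. Suppose the probability measure $\mu$ has a compact interval as support, and $v(x)-\int\log|x-y|\,d\mu(y)$ is constant on that interval and strictly larger outside. Then for each $r>0$, with probability $1-e^{-\Omega(d)}$, we have $\mathsf W(\mu_Z,\mu)\le r$ and all eigenvalues lie within $r$ of the interval.

**Fact 5** (Bassily et al. 2014; Mangoubi and Vishnoi 2022). Let $F$ be convex and $L$-Lipschitz on a cube of side $R$ in $\mathbb R^N$. One can sample from a density within a factor $e^{\pm\xi}$ of the normalized $e^{-F}$, using $\mathrm{poly}(N,LR,1/\xi)$ arithmetic operations and evaluations of $F$.

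We record two consequences. The semigroup property of the Poisson kernel gives
$$\partial_\tau\Sigma_\tau(\rho)=\frac1{2\pi}\int|G_\rho(x+\mathrm i\tau/2)|^2dx. \tag{2}$$
By Fact 2(a) with the roles exchanged, $G_{\mu\boxplus\nu}=G_\mu\circ\omega$. Composition with an analytic map that does not decrease imaginary parts is a contraction of the Hardy space $H^2$ of a half-plane (Littlewood's subordination principle). Hence (2) is no larger for $\mu\boxplus\nu$ than for $\mu$, and so
$$\Sigma_\tau(\mu\boxplus\nu)-\Sigma_\tau(\mu)\le2\kappa(\mu)\,m(\nu) \tag{3}$$
for all $\tau>0$ and all $\nu$ as in Definition 2. Likewise, Fact 2(b) shows that adding $\sigma_s$ raises $\Sigma(\mu\boxplus\nu)$ by no more than it raises $\Sigma(\mu)$. Therefore
$$\kappa(\mu\boxplus\sigma_s)\le\kappa(\mu). \tag{4}$$

## 3 Algorithms

Fix an accuracy parameter $\alpha\in(0,1/3]$. Implicit constants may depend on $\alpha$. If $n\epsilon\le d$, every algorithm outputs $I/2$. Its error is at most $1/2\le c_*d/(n\epsilon)$ by Theorem 7, so we assume $n\epsilon>d$ from now on.

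The baseline is the nuclear-norm mechanism on symmetric matrices.

**Algorithm 1 (nuclear Laplace perturbation).** Set $c=2$.

1. Draw $Z$ with density proportional to $e^{-d\|Z\|_*}$.
2. Output $\hat A=(B_X+Z)/(nh)$.

For $\beta\in(0,\pi/2]$, let $v_\beta(x)=x_++(\pi/\beta-1)x_-$. The density proportional to $e^{-d\operatorname{tr}v_\beta(Z)}$ is the baseline noise at $\beta=\pi/2$. As $\beta\to0$ it tends to a Wishart law with $d+1$ degrees of freedom. For small $\beta$ this noise hides insertions but not deletions, so we let the mechanism discount data points for a small penalty.

**Algorithm 2 (soft Wishart mechanism).** Set $c=1+3\alpha$, $\eta=\alpha\epsilon/c$ and $V(Z)=d\operatorname{tr}v_\alpha(Z)$.

1. Define
$$V_X(Y)=\min_{w\in[0,1]^n}\Big\{V\Big(Y-h\sum_i(1-w_i)x_ix_i^T\Big)+\eta\sum_iw_i\Big\}.$$
2. Using Fact 5 with $\xi=\eta/2$, draw $Y$ from the density proportional to $e^{-V_X}$ on the cube $\{|Y_{ij}|\le n+3\}$.
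3. Output $\hat A=(Y-\alpha\cot\alpha\cdot I)/(nh)$.

The function $V_X$ is convex and $\mathrm{poly}(d)$-Lipschitz, and each of its values is a semidefinite program. Since $1/\epsilon<n$, the algorithm uses $\mathrm{poly}(n,d)$ such evaluations and arithmetic operations.

The optimal mechanism uses a different noise. Choose $\mu_0$ on $[-1,1]$ with $\kappa(\mu_0)\le c_*+\alpha$, and put $\mu=\mu_0\boxplus\sigma_\alpha$. This measure is supported in $J=[-1-2\alpha,1+2\alpha]$, and $\kappa(\mu)\le c_*+\alpha$ by (4). Let
$$\psi(x)=\log|x+\mathrm i\tau|-\log|x| .$$
Then $(\psi*\mu)'(x)=\operatorname{Re}[G_\mu(x+\mathrm i\tau)-G_\mu(x)]$. By Fact 2(c) we may fix $\tau>0$ so small that $\psi*\mu$ is $\alpha$-Lipschitz. Define a probability density $q$ on $\mathbb S_d$ by
$$q(Z)\propto\exp\big(-d\,[H(Z)+\operatorname{tr}\phi(Z)]\big),\qquad H(Z)=\frac d2\,\Sigma_\tau(\mu_Z),\qquad \phi=\alpha\operatorname{dist}(\cdot,J)-\psi*\mu .$$

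**Algorithm 3 (free entropy envelope).** Set $c=c_*+8\alpha$ and $\eta=\alpha\epsilon/c$.

1. For datasets $X$ of any size, define
$$\ell_X(Y)=\min_{S\subseteq X}e^{(\epsilon-2\eta)|S|}\,q(Y-B_{X\setminus S}),\qquad f_X(Y)=\max_{T\subseteq X}e^{-\eta|T|}\,(\ell_{X\setminus T}*\gamma_\alpha)(Y).$$
2. Draw $Y$ with density $f_X/\int f_X$.
3. Output $\hat A=Y/(nh)$.

## 4 Analysis

In Theorems 2–4 we assume $d\ge d_0(\alpha)$ and $n\le e^{\zeta d}$, where $\zeta=\zeta(\alpha)>0$ is sufficiently small.

### 4.1 Privacy guarantee

Algorithm 1 is $\epsilon$-DP because $\|B_X-B_{X'}\|_*\le2h=\epsilon/d$ for adjacent datasets. For the other two algorithms, the main task is to show that the normalizing constant is almost independent of the data. We use three lemmas, proved in Appendix A.

**Lemma 1 (deletions).** *Let $Z$ have density $e^{-V}$ on a Euclidean space, with $V$ finite and convex. For vectors $u_1,\dots,u_n$, put $\Xi=\sum_i(-\langle\nabla V(Z),u_i\rangle-\eta)_+$. If $\Xi$ has an exponential moment, then*
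$$\int\max_{w\in[0,1]^n}\exp\Big(-V\big(y+\sum_iw_iu_i\big)-\eta\sum_iw_i\Big)dy\le e^{\mathbb E\,\Xi}.$$

**Lemma 2 (soft Wishart spectrum).** *Let $Z$ have density proportional to $e^{-d\operatorname{tr}v_\beta(Z)}$, and fix $r>0$. With probability $1-e^{-\Omega(d)}$, we have $\|Z-\beta\cot\beta\cdot I\|_2\le\beta/\sin\beta+r$, and the fraction of negative eigenvalues is within $r$ of $\beta/\pi$.*

**Lemma 3 (insertions).** *There is $\zeta_0(\alpha)>0$ such that the following holds for all large $d$ and every dataset with $n\le e^{\zeta_0d}$. With probability at least $1-e^{-\zeta_0d}$, a sample $Z\sim q$ satisfies $\|Z\|_2\le1+3\alpha$ and*
$$q\Big(Z+\sum_iw_ix_ix_i^T\Big)\ge q(Z)\exp\Big(-(c_*+6\alpha)\,d\sum_iw_i\Big)\qquad\text{for all }w\in[0,\infty)^n .$$

**Theorem 2.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* Since $v_\alpha'\le1$, we have $V(Z+B)\le V(Z)+d\operatorname{tr}B$ for $B\succeq0$. This gives the first inequality below, and choosing $w=1$ for the new point gives the second:
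$$V_X-\epsilon/c\le V_{X\cup\{x\}}\le V_X+\eta .$$
Hence $|V_X-V_{X'}|\le\epsilon/c+\eta=\epsilon-2\eta$ for adjacent datasets.

Let $Z$ have density proportional to $e^{-V}$, and let $\Pi$ be the projection onto its negative eigenspace. For $u_i=hx_ix_i^T$,
$$-\langle\nabla V(Z),u_i\rangle=\frac\epsilon c\Big(\frac\pi\alpha\|\Pi x_i\|_2^2-\|x_i\|_2^2\Big).$$
Given its rank, $\Pi$ is uniformly distributed. By Lemma 2 and Fact 1(a), this bounded quantity exceeds $\eta$ with probability $e^{-\Omega(d)}$. Lemma 1 gives $\int e^{-V_X}\le\exp(ne^{-\Omega(d)})\int e^{-V}$.

Conversely, $V_X(Y)\le V(Y-B_X)$, and $B_X+Z$ lies in the cube with probability $1-e^{-\Omega(d)}$. So the normalizer equals $\exp(\pm ne^{-\Omega(d)})\int e^{-V}$ for every dataset. Since $\eta\ge1/n\ge e^{-\zeta d}$, any two normalizers differ by a factor at most $e^\eta$ when $\zeta$ is small. The sampler contributes another factor $e^{\eta}$. ∎

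**Theorem 3.** *Algorithm 3 is $\epsilon$-DP.*

*Proof.* Restricting the minimum to sets $S$ containing $x$ gives $\ell_{X\cup\{x\}}\le e^{\epsilon-2\eta}\ell_X$. In the maximum defining $f_{X\cup\{x\}}$, the sets containing $x$ contribute exactly $e^{-\eta}f_X$, and the others at most $e^{\epsilon-2\eta}f_X$. Hence
$$e^{-\eta}f_X\le f_{X\cup\{x\}}\le e^{\epsilon-2\eta}f_X ,$$
and $f_X\le e^{\epsilon-\eta}f_{X'}$ for adjacent datasets.

Note that $(c_*+6\alpha)dh=\epsilon-2\eta$. On the event of Lemma 3 we therefore have
$$\ell_X(B_X+Z)=q(Z). \tag{5}$$
It follows that $\int f_X\ge\int\ell_X\ge1-e^{-\zeta_0d}$.

For the upper bound, use $\ell_{X\setminus T}\le q(\cdot-B_{X\setminus T})$ to get
$$f_X(B_X+\cdot)\le q*\tilde\gamma,\qquad\text{where }\ \tilde\gamma(Y)=\max_{T\subseteq X}e^{-\eta|T|}\gamma_\alpha(Y+B_T).$$
Apply Lemma 1 to $\gamma_\alpha$ with $u_i=hx_ix_i^T$. Each $\langle\nabla V,u_i\rangle$ is a centered Gaussian of variance at most $dh^2/(2\alpha^2)\le1$, and $\eta=\alpha dh$. Thus $\mathbb E\,\Xi\le ne^{-\alpha^4d}$, and
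$$1-e^{-\zeta_0d}\le\int f_X\le\exp(ne^{-\alpha^4d}). \tag{6}$$
Since $\eta\ge e^{-\zeta d}$, any two normalizers differ by a factor at most $e^\eta$ when $\zeta$ is small. ∎

### 4.2 Utility guarantee

**Theorem 4.** *On every dataset, with probability $1-e^{-\Omega(d)}$, we have $\|\hat A-A\|_2\le C\,d/(n\epsilon)$, where*

- *$C=\pi+2\alpha$ for Algorithm 1, with no restriction on $n$;*
- *$C=(1+3\alpha)(\alpha/\sin\alpha+\alpha)$ for Algorithm 2;*
- *$C=(1+6\alpha)(c_*+8\alpha)$ for Algorithm 3.*

*Proof.* The first claim is Lemma 2 with $\beta=\pi/2$.

For Algorithm 2, the inequality $V_X\le V(\cdot-B_X)$ and the normalizer bound put the target law within total variation $e^{-\Omega(d)}$ of the law of $B_X+Z$. Now apply Lemma 2. The sampler at most doubles the failure probability.

For Algorithm 3, combine $f_X\ge\ell_X*\gamma_\alpha$ with (5) and (6). They put $Y$ within total variation $e^{-\Omega(d)}$ of $B_X+Z+\Gamma_\alpha$, where $Z\sim q$. By Lemma 3 and Fact 1(c), $\|Z+\Gamma_\alpha\|_2\le1+6\alpha$ with probability $1-e^{-\Omega(d)}$. ∎

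#### Optimality

The next two theorems are proved in Appendix C, and the third in Appendix B.

**Theorem 5.** *For every $0<c<c_*$ there is $K$ such that the following holds for all large $d$ and all $n\ge Kd^2/\epsilon$. Every $\epsilon$-DP mechanism has a dataset on which*
$$\Pr\big(\|\hat A-A\|_2\le cd/(n\epsilon)\big)\le e^{-\Omega(d^2)}.$$

**Theorem 6.** *For every $0<c<\pi$ there is $K$ such that the following holds for all large $d$ and all $n\ge Kd^2/\epsilon$. Every $\epsilon$-DP mechanism whose output law depends only on $A$ has a dataset on which*
$$\Pr\big(\|\hat A-A\|_2\le cd/(n\epsilon)\big)<1/2.$$
*For fixed large $d$ and fixed $\epsilon$, the same conclusion holds for all $\epsilon$-DP mechanisms once $n$ is large enough.*

The last sentence shows that Theorem 1 needs some upper bound on $n$.

**Theorem 7.** $\pi/(2e)\le c_*<0.766$.

**Table 1.** Spectral error in units of $d/(n\epsilon)$, in the regime of Theorem 1.

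| Approach | Error | Remark |
|---|---|---|
| Jiang et al. (2016) | $O(\log d)$ | not purely private |
| d'Orsi and Novikov (2025); d'Orsi et al. (2026) | $O(1)$ | at least $\pi-o(1)$ by Theorem 6 |
| Algorithm 1 | $\pi+o(1)$ | optimal given only $A$ |
| Algorithm 2 | $1+O(\alpha)$ | polynomially many SDPs |
| Algorithm 3 | $c_*+O(\alpha)$ | optimal among all mechanisms |

#### Positive semidefiniteness

Let $r$ be the error bound in Theorem 4. The matrix $\tilde A=(\hat A+rI)_+$ is always positive semidefinite. With high probability $A\preceq\tilde A\preceq A+2rI$, which is the one-sided guarantee that Wishart noise aims at. Algorithm 3 achieves width $(2c_*+O(\alpha))d/(n\epsilon)$. This is optimal by Theorem 5, since subtracting half the width turns a one-sided guarantee into a two-sided one.

#### Top-$k$ subspace closeness and low rank approximation

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$. Let $P_k$ and $\hat P_k$ be the top-$k$ eigenprojections of $A$ and $\hat A$, and let $\hat A_k$ be the best rank-$k$ approximation of $\hat A$. When $\|\hat A-A\|_2\le r$, the Weyl and Davis–Kahan inequalities give, for all $k$ simultaneously,
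$$\|A-\hat A_k\|_2\le\lambda_{k+1}+2r,\qquad \|P_k-\hat P_k\|_2\le\frac{r}{\lambda_k-\lambda_{k+1}-r},$$
provided the denominator is positive. We do not claim that the constants are optimal for these two derived tasks.

## 5 Concluding Remarks

For $d^2/\epsilon\ll n\le e^{o(d)}$, the optimal spectral error under pure privacy has leading constant $c_*$. Reducing the data to their covariance matrix before randomizing loses the factor $\pi/c_*$, which lies between $4.1$ and $2e$.

Several questions remain. We have no closed form for $c_*$, and Algorithm 3 is not efficient. Our arguments give no explicit values for $d_0(\alpha)$ or $\zeta(\alpha)$. Our upper bounds also hold when $n\epsilon=O(d^2)$, but the optimal constant there may be smaller.

## References

- K. Amin, T. Dick, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii (2019). Differentially private covariance estimation. *NeurIPS*.
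- H. Asi, J. Duchi (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.
- R. Bassily, A. Smith, A. Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*.
- G. Ben Arous, A. Guionnet (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields* 108.
- P. Biane (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.
- P. Biane (1998). Processes with free increments. *Math. Z.* 227.
- C. Borgs, J. Chayes, A. Smith, I. Zadik (2018). Private algorithms can always be extended. arXiv:1810.12518.
- G. Borot, A. Guionnet (2013). Asymptotic expansion of β matrix models in the one-cut regime. *Comm. Math. Phys.* 317.
- K. Chaudhuri, A. Sarwate, K. Sinha (2012). Near-optimal algorithms for differentially-private principal components. arXiv:1207.2812.
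- B. Collins, P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264.
- T. d'Orsi, G. Novikov (2025). On purely private covariance estimation. Preprint.
- T. d'Orsi, G. Novikov, W. McKelvie (2026). Settling pure differentially private covariance estimation. arXiv:2612.11336.
- C. Dwork, K. Talwar, A. Thakurta, L. Zhang (2014). Analyze Gauss. *STOC*.
- J. Fitzsimons (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- M. Hardt, K. Talwar (2010). On the geometry of differential privacy. *STOC*.
- W. Jiang, C. Xie, Z. Zhang (2016). Wishart mechanism for differentially private principal components analysis. *AAAI*.
- M. Kapralov, K. Talwar (2013). On differentially private low rank approximation. *SODA*.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.
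- O. Mangoubi, N. Vishnoi (2022). Sampling from log-concave distributions with infinity-distance guarantees. *NeurIPS*.
- P. McMullen (1991). Inequalities between intrinsic volumes. *Monatsh. Math.* 111.
- E. Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- A. Nikolov (2023). Private query release via the Johnson–Lindenstrauss transform. *SODA*.
- L. Pastur, V. Vasilchuk (2000). On the law of addition of random matrices. *Comm. Math. Phys.* 214.
- O. Sheffet (2015). Private approximations of the 2nd-moment matrix using existing techniques in linear regression. arXiv:1507.00056.
- R. Vitale (1996). The Wills functional and Gaussian processes. *Ann. Probab.* 24.
- D. Voiculescu (1993, 1994). The analogues of entropy and of Fisher's information measure in free probability theory, I and II. *Comm. Math. Phys.* 155; *Invent. Math.* 118.
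- Y. Yun, R. Dudeja (2025). High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270.

# Appendices

## A Proof of privacy guarantee

### A.1 Proof of Lemma 1

The lemma is a variant of the bound on the Wills functional due to McMullen (1991) and Vitale (1996). Let $\Psi(t)$ be the integral with $w$ restricted to $[0,t]^n$. The integrand is jointly log-concave in $(t,y)$, so $\Psi$ is log-concave by Prékopa's theorem. Also $\Psi(0)=1$, and the tangent inequality for $V$ gives $\Psi(t)\le\mathbb Ee^{t\Xi}$. Hence
$$\log\Psi(1)\le t^{-1}\log\mathbb Ee^{t\Xi}\qquad(0<t\le1).$$
Let $t\downarrow0$. ∎

### A.2 Proof of Lemma 2

Put $l=\beta/\sin\beta$. For $|w|<1$, set
$$z=l\Big(\cos\beta+\frac{w+w^{-1}}2\Big),\qquad G(z)=\frac1{\mathrm i\beta}\log\frac{1+we^{\mathrm i\beta}}{1+we^{-\mathrm i\beta}} .$$
Here $z$ ranges over the complement, in the Riemann sphere, of the interval $J_\beta$ with center $\beta\cot\beta$ and half-length $l$. The map $G$ sends this domain conformally onto the strip $1-\pi/\beta<\operatorname{Re}G<1$. It is real on the real axis, and $G(z)\sim1/z$ at infinity. It therefore maps the upper half-plane into the lower one, and is the Cauchy transform of a probability measure $\rho$ with support $J_\beta$. The only singularities of $G$ are logarithmic, so $\rho$ has no atoms.

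At $w=e^{\mathrm i\theta}$, the fraction inside the logarithm equals $e^{\mathrm i\beta}\cos\frac{\theta+\beta}2/\cos\frac{\theta-\beta}2$. Thus on $J_\beta$ we have $\operatorname{Re}G(x)=1$ for $x>0$ and $\operatorname{Re}G(x)=1-\pi/\beta$ for $x<0$. That is, $\operatorname{Re}G=v_\beta'$ there. Outside $J_\beta$, the value of $G$ lies strictly between these two slopes. Since $\operatorname{Re}G$ is the derivative of the logarithmic potential of $\rho$, Fact 4 applies.

Finally, antisymmetry gives $\int\operatorname{Re}G\,d\rho=0$, which says $\rho((-\infty,0))=\beta/\pi$. (For $\beta=\pi/2$, $\rho$ is the classical Ullman distribution.) ∎

### A.3 Proof of Lemma 3

We first locate the spectrum of the noise. We then bound the expected cost of an insertion, and finally make that bound uniform.

**Lemma 4.** *Fix $r>0$. With probability $1-e^{-\Omega(d)}$, a sample $Z\sim q$ has $\mathsf W(\mu_Z,\mu)\le r$ and all its eigenvalues within $r$ of $J$.*

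*Proof.* By Fact 3, the unordered eigenvalues have density proportional to $e^{-\mathcal E}$, where
$$\mathcal E(\lambda)=\sum_{i<j}\psi(\lambda_i-\lambda_j)-d\sum_i(\psi*\mu)(\lambda_i)+\frac{d^2}2\int\psi*\mu\,d\mu+\alpha d\sum_i\operatorname{dist}(\lambda_i,J).$$
Under $\mu^{\otimes d}$, the mean of $\mathcal E$ is $-\frac d2\int\psi*\mu\,d\mu\le0$. Since $\mu$ has a bounded density, Jensen's inequality gives $\int e^{-\mathcal E}d\lambda\ge e^{-O(d)}$.

For $0<u\le\tau/2$, let $\psi_u(x)=\log|x+\mathrm i\tau|-\log|x+\mathrm iu|$. This function is Lipschitz and satisfies $0\le\psi_u\le\psi$. As $u\downarrow0$ it converges to $\psi$ in $L^1$, so $e_u:=\|(\psi-\psi_u)*\mu\|_\infty\to0$. Its Fourier transform $\pi(e^{-u|\xi|}-e^{-\tau|\xi|})/|\xi|$ is positive and decreasing in $u$. Replacing $\psi$ by $\psi_u$ and completing the square gives
$$\mathcal E\ge\frac{d^2}2Q(\mu_Z)-d^2e_u-\frac d2\psi_u(0)+\frac{\alpha d}2\sum_i\operatorname{dist}(\lambda_i,J),$$
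where
$$Q(\rho)=\iint\psi_{\tau/2}(x-y)\,d(\rho-\mu)(x)\,d(\rho-\mu)(y)+\alpha\int\operatorname{dist}(x,J)\,d\rho(x).$$
If $Q(\rho_j)\to0$, the second term makes $(\rho_j)$ precompact for $\mathsf W$, and the first forces every limit to be $\mu$. So $Q$ is bounded away from zero on $\{\mathsf W(\rho,\mu)>r\}$. Taking $u$ small and integrating, we obtain
$$\Pr(\mathsf W(\mu_Z,\mu)>r)\le e^{-\Omega(d^2)}\qquad\text{for every fixed }r>0. \tag{7}$$

Let $\rho'$ be the empirical measure of $\lambda_2,\dots,\lambda_d$. If $\mathsf W(\mu_Z,\mu)\le r'/3$, then $|\lambda_1|\le2+dr'/3$, and so $\mathsf W(\rho',\mu)\le r'$ for large $d$. Condition on $\lambda_2,\dots,\lambda_d$ satisfying this last inequality. The density of $\lambda_1$ is proportional to $e^{-\mathcal V}$, where
$$\mathcal V=(d-1)\,\psi*\rho'-d\,\psi*\mu+\alpha d\operatorname{dist}(\cdot,J).$$
Let $\delta=\alpha r/4$. Choose $u$ small, then $r'$ small, then $d$ large. Since $\psi\ge\psi_u$ and $\psi_u$ is Lipschitz, we get $\mathcal V\ge\alpha d\operatorname{dist}(\cdot,J)-\delta d$ everywhere. Since $\psi*1_J$ is bounded and uniformly continuous, the average of $\mathcal V$ over $J$ is at most $\delta d$. Jensen's inequality then gives $\int e^{-\mathcal V}\ge e^{-\delta d}$.

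The conditional probability that $\operatorname{dist}(\lambda_1,J)>r$ is therefore at most $e^{2\delta d-\alpha rd}=e^{-\alpha rd/2}$. Combine this with (7) and a union bound over the eigenvalues. ∎

Differentiating $H$ gives
$$\nabla H(Y)=F_{\mu_Y}(Y),\qquad\text{where }F_\rho(x)=\operatorname{Re}G_\rho(x+\mathrm i\tau).$$
We have $\|F_\rho-F_{\rho'}\|_\infty\le\tau^{-2}\mathsf W(\rho,\rho')$. Together with (1) and the resolvent identity, this yields
$$\|\nabla H(Y)\|_2\le\tau^{-1},\qquad\|\nabla H(Y)-\nabla H(Y')\|\le2\tau^{-2}\|Y-Y'\|, \tag{8}$$
where the second inequality holds in both the Frobenius and the nuclear norm.

**Lemma 5.** *There is $r>0$ such that the following holds for all large $d$. If $\|D\|_2\le2$, $\mathsf W(\mu_D,\mu)\le r$ and $Z=UDU^T$, then for every $B\succeq0$,*
$$\mathbb EH(Z+B)-H(D)\le(c_*+2\alpha)\operatorname{tr}B .$$

*Proof.* Write $\operatorname{tr}B=md$. By Jensen's inequality, the left side is at most $\frac d2\log\frac{\tau+4+2m}\tau$. This proves the claim when $m$ exceeds a constant $M$.

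If the lemma is false, there is therefore a sequence of counterexamples with $d\to\infty$, $\mu_D\to\mu$ and $0<\operatorname{tr}B\le Md$. Pass to a subsequence along which $\mu_B$ converges weakly. For each $d$, let $a,b$ be free with laws $\mu$ and $\mu_B$. We claim that for each fixed $t\in(0,1]$ and $f\in C_0(\mathbb R)$,
$$\mathbb E\operatorname{tr}\big(Bf(Z+tB)\big)=d\,\varphi\big(bf(a+tb)\big)+o(\operatorname{tr}B). \tag{9}$$
Both main terms are bounded by $\|f\|_\infty\operatorname{tr}B$. By density and complex conjugation, it suffices to treat $f(x)=(z-x)^{-1}$ with $\operatorname{Im}z>2$.

We use the resolvent method of Pastur and Vasilchuk (2000). Put
$$R=(z-Z-tB)^{-1},\qquad g=\tfrac1d\operatorname{tr}R,\qquad g_1=\tfrac1d\operatorname{tr}ZR,$$
and let $g^\circ,g_1^\circ$ be the same quantities for $(a,b)$. Expand $R$ in a Neumann series in $Z$ and $(z-tB)^{-1}$. The series converges uniformly, whatever the size of $B$, because $\|Z\|_2\le2<\operatorname{Im}z$. By Fact 1(b), $g$ and $g^\circ$ have a common limit in probability, and so do $g_1$ and $g_1^\circ$.

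The spectral measures are tight. Hence $\mu_{Z+tB}$ and the law $\rho_t$ of $a+tb$ have a common weak limit $\rho$, in probability for the former. In particular $g^\circ\to G_\rho(z)\ne0$. Fact 2(a), applied to $a$ and $tb$, gives $g_1^\circ=(z-\omega)g^\circ$ with $\omega=\omega(z)$.

Rotation invariance gives $\mathbb E[R(KZ-ZK)R]=0$ for every antisymmetric $K$. Take $K=e_ie_j^T-e_je_i^T$, read off entry $(i,l)$, and sum over $i$. The result is
$$\mathbb E[gZR-g_1R]=d^{-1}\,\mathbb E[RZR-ZR^2].$$
Therefore $\mathbb E[ZR]=(z-\omega)\mathbb ER+o(1)$ in spectral norm. Since $ZR=(z-tB)R-I$ and $\operatorname{Im}\omega>2$, it follows that
$$\big\|\mathbb ER-(\omega-tB)^{-1}\big\|_2\to0 .$$
Multiplying by $B$, taking the trace and using Fact 2(a) proves (9).

Both $F_{\mu_{Z+tB}}$ and $F_{\rho_t}$ converge uniformly to $F_\rho\in C_0(\mathbb R)$, the former in probability. So (9) gives
$$\frac{\partial}{\partial t}\Big[\mathbb EH(Z+tB)-\frac d2\Sigma_\tau(\rho_t)\Big]=\mathbb E\operatorname{tr}\big(BF_{\mu_{Z+tB}}(Z+tB)\big)-d\,\varphi\big(bF_{\rho_t}(a+tb)\big)=o(\operatorname{tr}B).$$
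This derivative is bounded by $2\tau^{-1}\operatorname{tr}B$, so we may integrate over $t\in[0,1]$ by dominated convergence. Using (3),
$$\mathbb EH(Z+B)-H(D)=\frac d2\big[\Sigma_\tau(\mu\boxplus\mu_B)-\Sigma_\tau(\mu)\big]+o(\operatorname{tr}B)\le(c_*+\alpha+o(1))\operatorname{tr}B .$$
This contradicts the choice of the sequence. ∎

*Proof of Lemma 3.* By Lemma 4, outside an event of probability $e^{-\Omega(d)}$, the spectrum $D$ of $Z$ satisfies $\|D\|_2\le1+3\alpha$ and the hypotheses of Lemma 5. Condition on such a $D$, so that $Z=UDU^T$.

Let $\Delta_B(Z)=H(Z+B)-H(Z)$. By (8) and the inequality $\|\cdot\|_F^2\le\|\cdot\|_2\|\cdot\|_*$,
$$\|\nabla\Delta_B\|_F^2\le4\tau^{-3}\operatorname{tr}B .$$
As a function of $U$, therefore, $\Delta_B$ is $8\tau^{-3/2}\sqrt{\operatorname{tr}B}$-Lipschitz.

Set $\xi=\alpha\tau^2$. For $N\in\mathbb Z_{\ge0}^n$ with $\sum_iN_i=j\ge1$, let $B_N=\xi\sum_iN_ix_ix_i^T$. Lemma 5 and Fact 1(a) give
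$$\Pr\big(\Delta_{B_N}(Z)>(c_*+3\alpha)\xi j\big)\le e^{-c_1dj}$$
for some $c_1=c_1(\alpha)>0$. There are at most $n^j$ such vectors $N$. If $n\le e^{c_1d/2}$, then with probability at least $1-2e^{-c_1d/2}$ none of these events occurs, for any $j$.

Fix such a $Z$ and any $B=\sum_iw_ix_ix_i^T$ with $w\ge0$. Following Maurey's method, draw independent $N_i\sim\mathrm{Poisson}(w_i/\xi)$. Then $\mathbb EB_N=B$ and $\mathbb E\|B_N-B\|_F^2\le\xi\sum_iw_i$. By the Frobenius smoothness in (8),
$$\Delta_B(Z)\le\mathbb E_N\Delta_{B_N}(Z)+\tau^{-2}\xi\sum_iw_i\le(c_*+4\alpha)\sum_iw_i .$$
Finally, $\phi$ is $2\alpha$-Lipschitz, so $\operatorname{tr}\phi(Z+B)-\operatorname{tr}\phi(Z)\le2\alpha\sum_iw_i$ by (1). Adding the two bounds proves the lemma. ∎

## B Proof of utility guarantee: bounds on $c_*$

**Lemma 6.** *Let $\mu$ be compactly supported and let $\nu$ be as in Definition 2. Put $\nu_t=(1-t)\delta_0+t\nu$ and $\rho_t=\mu\boxplus\nu_t$. For every $\tau>0$,*
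$$\lim_{t\downarrow0}\frac{\Sigma_\tau(\rho_t)-\Sigma_\tau(\mu)}{2t}=\iint\log|1-\theta G_\mu(x+\mathrm i\tau)|\,d\mu(x)\,d\nu(\theta).$$

*Proof.* Let $L_t(z)=t^{-1}\int\log(z-x)\,d(\rho_t-\mu)(x)$. Since $\mathsf W(\rho_t,\mu)\le t\,m(\nu)$, we have $|L_t(z)|\le m(\nu)/\operatorname{Im}z$.

Near $z=\infty$, additivity of the $R$-transform gives $G_{\rho_t}(z)=G_\mu\big(z-R_{\nu_t}(G_{\rho_t}(z))\big)$, where
$$R_{\nu_t}(g)=t\int\frac{\theta}{1-\theta g}\,d\nu(\theta)+O(t^2).$$
Differentiate at $t=0$ and integrate in $z$ from infinity. This shows that $L_t\to\int\log(1-\theta G_\mu)\,d\nu(\theta)$ near infinity. By Vitali's theorem, the convergence is locally uniform on the upper half-plane. The quotient in the lemma equals $\frac12\int\operatorname{Re}L_t(x+\mathrm i\tau)\,d(\rho_t+\mu)(x)$, so the claim follows. ∎

### Proof of Theorem 7

*Lower bound.* Let $\mu$ be supported in $[-1,1]$, and let $p(x)=-\frac1\pi\operatorname{Im}G_\mu(x+\mathrm i\tau/2)$. This is the density of $\mu$ convolved with a Cauchy law of scale $\tau/2$. For $\theta>0$, the function $\log|1-\theta G_\mu|$ is bounded and harmonic on $\operatorname{Im}z\ge\tau/2$. Apply (3), Lemma 6 with $\nu=\delta_\theta$, and the Poisson formula:
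$$\theta\kappa(\mu)\ge\int\log|1-\theta G_\mu(x+\mathrm i\tau/2)|\,p(x)\,dx\ge\log(\pi\theta)+\int p\log p .$$
Let $p_0$ be a positive continuous density that equals $(1-\delta)/2$ on $[-1,1]$ and has tails of order $x^{-2}$. Then $\int p\log p\ge\int p\log p_0$, and the right side tends to $\log\frac{1-\delta}2$ as $\tau\downarrow0$. Hence $\kappa(\mu)\ge\theta^{-1}\log(\pi\theta/2)$. Taking $\theta=2e/\pi$ gives $\kappa(\mu)\ge\pi/(2e)$.

*Upper bound.* Take $\mu=\sigma_1$ in Lemma 6. We first show that $t\mapsto\Sigma_\tau(\rho_t)$ is concave on $[0,1]$.

Write $G=G_{\rho_t}$ and $\omega=z-G$, so that $G=G_{\nu_t}(\omega)$ by Fact 2(c). Primes denote derivatives in the complex variable, and dots derivatives in $t$. We have
$$|G_{\nu_t}'(\omega)|\le\int\frac{d\nu_t(\theta)}{|\omega-\theta|^2}=\frac{\operatorname{Im}\omega-\operatorname{Im}z}{\operatorname{Im}\omega}<1 .$$
So $G$ is smooth in $t$, $\omega'=(1+G_{\nu_t}'(\omega))^{-1}$, and $|G'/\omega'|<1$. With $E(w)=G_\nu(w)-1/w$, implicit differentiation gives
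$$\dot G=E(\omega)\,\omega',\qquad\ddot G=(E(\omega)\dot\omega)'=-(\dot G^2/\omega')' .$$
Integrate by parts along a horizontal line in the upper half-plane:
$$\frac12\,\partial_t^2\int|G|^2dx=\int|\dot G|^2dx+\operatorname{Re}\int\dot G^2\,\frac{\overline{G'}}{\omega'}\,dx\ge0 .$$
Now integrate (2) from $\tau$ to $T$, and use $\Sigma_T(\rho_t)-\log T\to0$ as $T\to\infty$. This proves concavity.

Consequently $\frac12[\Sigma_\tau(\sigma_1\boxplus\nu)-\Sigma_\tau(\sigma_1)]$ is at most the limit in Lemma 6. Let $\tau\downarrow0$, using $|G_{\sigma_1}|\le1$ and the reverse Fatou lemma. Since $G_{\sigma_1}(2\cos u)=e^{-\mathrm iu}$, we get
$$\tfrac12[\Sigma(\sigma_1\boxplus\nu)-\Sigma(\sigma_1)]\le\int\mathcal J\,d\nu,$$
where expanding the logarithm in a Fourier series gives
$$\mathcal J(\theta)=\frac2\pi\int_0^\pi\log|1-\theta e^{-\mathrm iu}|\sin^2u\,du=\begin{cases}\theta^2/4,&\theta\le1,\\ \log\theta+1/(4\theta^2),&\theta\ge1.\end{cases}$$
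The ratio $\mathcal J(\theta)/\theta$ is maximized at the unique root $\theta_0>1$ of $\log\theta=1-3/(4\theta^2)$. This root lies in $(2.381,2.382)$, and the maximum is $\theta_0^{-1}-\frac12\theta_0^{-3}<0.383$. By scaling, $c_*\le\kappa(\sigma_{1/2})=2\kappa(\sigma_1)<0.766$. ∎

## C Lower bounds

In both proofs we rescale using the constant $c$ in the statement. Success then means $\|Y-B_X\|_2\le1$, where $Y=nh\hat A$.

### C.1 Proof of Theorem 5

We refine the volume argument of Hardt and Talwar (2010). The dataset consists of many randomly rotated blocks, so that every possible error matrix is nearly free from one of them.

*Choice of blocks.* For each probability measure $\mu$ on $[-1,1]$, choose $\nu$ with
$$\Sigma(\mu\boxplus\nu)>\Sigma(\mu)+2c\,m(\nu).$$
Such a $\nu$ exists because $c<c_*$. If $\Sigma(\mu)=-\infty$, the uniform law on $[0,1]$ works by Fact 2(b). By Fact 3 there is $r>0$ with
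$$\limsup_{d\to\infty}\frac1{d^2}\log\frac{\operatorname{vol}N(\mu,7r)}{\operatorname{vol}N(\mu\boxplus\nu,3r)}<-c\,m(\nu). \tag{10}$$
By compactness, there are finitely many such triples $(\mu_j,\nu_j,r_j)$ whose balls $\{\mathsf W(\cdot,\mu_j)<r_j\}$ cover all probability measures on $[-1,1]$. Put $\rho_j=\mu_j\boxplus\nu_j$.

Let $D_j$ be a diagonal matrix of quantiles of $\nu_j$. For $k=1,\dots,K_0$, let $B_{jk}=U_{jk}D_jU_{jk}^T$ with independent Haar rotations. The constant $K_0$ is chosen below. Realize $B_{jk}$ by a block of $n_j$ points, where
$$\epsilon n_j\le(c\,m(\nu_j)+o(1))\,d^2 . \tag{11}$$
Let $X$ consist of all these blocks, padded with zeros. This is possible when $K$ is large.

*Some block is nearly free from the error.* Let $\mathcal Z_j=\{Z\in N(\mu_j,r_j):\|Z\|_2\le1\}$. Fix $Z\in\mathcal Z_j$, and compare it with the matrix that has the same eigenvectors and the quantiles of $\mu_j$ as eigenvalues. By (1) and Fact 1(b),
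$$\mathbb E\,\mathsf W(\mu_{Z+B_{jk}},\rho_j)\le r_j+o(1),$$
uniformly in $Z$. This distance is $O(d^{-1/2})$-Lipschitz in $U_{jk}$. By Fact 1(a), it is at least $2r_j$ with probability at most $e^{-c_2d^2}$, for some $c_2>0$. That happens for all $k$ with probability at most $e^{-K_0c_2d^2}$.

The set $\mathcal Z_j$ contains an $r_j$-net in spectral norm of size at most $(1+2/r_j)^{d^2}$. Choose $K_0$ large and take a union bound. With probability $1-e^{-\Omega(d^2)}$,
$$\text{for every $j$ and every $Z\in\mathcal Z_j$, some $k$ has }Z+B_{jk}\in N(\rho_j,3r_j). \tag{12}$$
Put $Y_{jk}=Y-(B_X-B_{jk})$. If (12) holds and the mechanism succeeds, then one of the events
$$\mathcal F_{jk}=\{Y_{jk}\in N(\rho_j,3r_j),\ \ Y_{jk}-B_{jk}\in N(\mu_j,r_j)\}$$
occurs.

*Each of these events is unlikely.* Run the mechanism with block $(j,k)$ replaced by zeros, keeping the definition of $\mathcal F_{jk}$. Then $Y_{jk}$ is independent of $B_{jk}$.

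Any two matrices $y,y'\in N(\rho_j,3r_j)$ can be rotated to within nuclear distance $6r_jd$ of each other. Since the law of $B_{jk}$ is rotation invariant,
$$\Pr\big(y-B_{jk}\in N(\mu_j,r_j)\big)\le\Pr\big(y'-B_{jk}\in N(\mu_j,7r_j)\big).$$
Average the right side over $y'\in N(\rho_j,3r_j)$. By Fubini's theorem, $\mathcal F_{jk}$ has probability at most $\operatorname{vol}N(\mu_j,7r_j)/\operatorname{vol}N(\rho_j,3r_j)$ in this modified experiment.

Group privacy, applied conditionally on all the rotations, shows that the true probability is larger by a factor at most $e^{\epsilon n_j}$. By (10) and (11), it is $e^{-\Omega(d^2)}$. There are boundedly many pairs $(j,k)$, so the success probability on the random dataset is $e^{-\Omega(d^2)}$. The same then holds for some fixed dataset. ∎

### C.2 Proof of Theorem 6

Choose $s>0$ and $L\ge1$ such that $c'=c+4/L$ satisfies $c'(1+2s)<\pi$. Let $\mathcal R=\{B:LI\preceq B\preceq9LI\}$ and $K=9Lc+2$. Every $B\in\mathcal R$ is then realized by a dataset. Suppose that, along a sequence $d\to\infty$, mechanisms depending only on $B_X$ succeed with probability at least $1/2$ on every dataset.

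*A typical error spectrum.* Add an independent $\Gamma_s$ to the output, and call the resulting density $p(Y\mid B)$. Draw $B=5LI+\Gamma_L$, with density $\varpi$, and put $Z=Y-B$. On the event $B\in\mathcal R$, the pair $(Y,Z)$ has the subprobability density
$$\Phi(Y,Z)=\varpi(Y-Z)\,p(Y\mid Y-Z)\,1_{\mathcal R}(Y-Z).$$
With probability at least $1/3$, we have $\|B-5LI\|_2\le3L$ and the error before smoothing has norm at most $1$. On this event, the spectral measure of that error lies in the compact space of probability measures on $[-1,1]$. Pass to a subsequence along which its law converges, and pick $\mu_0$ in the support of the limit. Put $\mu=\mu_0\boxplus\sigma_s$. By Fact 1 and (1), for every $r>0$ the event
$$\mathcal G_r=\{\|B-5LI\|_2\le3L,\ \ \mathsf W(\mu_Z,\mu)<r\}$$
has probability bounded away from zero for large $d$.

*A change of variables.* Let $g$ be smooth with compact support, and write $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$. For small $t>0$, the map $T(Z)=Z+tg(Z)$ is a diffeomorphism of $\mathbb S_d$ with Jacobian
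$$\operatorname{Jac}(Z)=\prod_{i\le j}\big(1+t\,g[\lambda_i,\lambda_j]\big).$$
For fixed $Y$, it replaces $B$ by $B+\Delta$, where $\Delta=-tg(Z)$ and $\|\Delta\|_2\le1$. Put $M(Z)=\max(\operatorname{tr}\Delta_+,\operatorname{tr}\Delta_-)$.

On $\mathcal G_r$, both $B$ and $B+\Delta$ lie in $\mathcal R$. They are obtained from $B-\Delta_-\succeq0$ by adding $\Delta_-$ and $\Delta_+$, respectively. So they are realized by datasets that differ in at most $M(Z)/h+d$ points. Also, $\|\nabla\log\varpi\|_2\le2d/L$ on $\mathcal R$. Group privacy therefore gives
$$\Phi(Y,T(Z))\ge e^{-c'dM(Z)-d}\,\Phi(Y,Z)\qquad\text{on }\mathcal G_r .$$
It follows that
$$1\ge\iint\Phi(Y,T(Z))\operatorname{Jac}(Z)\,dZ\,dY\ge\mathbb E\big[1_{\mathcal G_r}\operatorname{Jac}(Z)\,e^{-c'dM(Z)-d}\big].$$
Take logarithms and divide by $d^2$. Let $d\to\infty$, then $r\to0$. Finally divide by $t$ and let $t\to0$. We obtain
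$$\int g\operatorname{Re}G_\mu\,d\mu=\frac12\iint g[x,y]\,d\mu(x)\,d\mu(y)\le c'\max\Big(\int g_+\,d\mu,\int g_-\,d\mu\Big),$$
where the equality uses the continuity of $G_\mu$ from Fact 2(c).

*The constant $\pi$.* Take $g$ to be the difference of two narrow bumps, each of $\mu$-integral one, at two distinct points of $\operatorname{supp}\mu$. This shows that $\operatorname{Re}G_\mu$ has oscillation at most $c'$ on $\operatorname{supp}\mu$. The function $\operatorname{Re}G_\mu$ is continuous on the Riemann sphere and harmonic off the support. By the maximum principle, all its values lie in an interval of length $c'$.

Let $l=1+2s$, so that $\operatorname{supp}\mu\subseteq[-l,l]$. The function $F(w)=G_\mu\big(\frac l2(w+w^{-1})\big)$ is analytic in the unit disc, with $F'(0)=2/l$. Hence
$$\frac2l=\frac1\pi\int_0^{2\pi}\operatorname{Re}F(e^{\mathrm i\theta})\cos\theta\,d\theta\le\frac{c'}{2\pi}\int_0^{2\pi}|\cos\theta|\,d\theta=\frac{2c'}\pi .$$
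This contradicts $c'l<\pi$ and proves the first assertion.

*Unbounded $n$.* Fix a large $d$ and fix $\epsilon$. Suppose that for infinitely many $n$, some $\epsilon$-DP mechanism succeeds with probability at least $1/2$ on every dataset. By permuting the input at random, we may assume these mechanisms ignore the order of the points.

For a finite multiset $X$ and $f\in C_0(\mathbb S_d)$, let $\Lambda_X(f)$ be the limit of $\mathbb Ef(Y-B_X)$ along a fixed nonprincipal ultrafilter on these $n$, with $X$ padded by zeros. Privacy gives, for $f\ge0$,
$$\Lambda_{X\cup\{x\}}\big(f(\cdot+hxx^T)\big)\le e^\epsilon\,\Lambda_{X\cup\{x'\}}\big(f(\cdot+hx'x'^T)\big).$$
Average over $X$ with an invariant mean on the commutative semigroup of finite multisets. The result is a measure of total mass at most $1$ that gives mass at least $1/2$ to the closed unit ball. Its translates by $hxx^T$ and $hx'x'^T$ differ by a factor at most $e^\epsilon$.

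After normalization, this measure is additive noise that is $\epsilon$-DP and succeeds with probability at least $1/2$ for every $n$. That contradicts the first assertion. ∎
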